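# Winner Takes All in a Stochastic Competing Virus Model: A Constant Margin Suffices for Comparable Rates on Lattices and Finite Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact Markov model of any number of competing SIS viruses with different infection and healing rates. The network is undirected, connected, of bounded degree, and either finite or of subexponential growth. We assume that edge weights, infection rates, and healing rates each vary by at most a fixed factor, and that every agent is initially infected. We prove that a virus whose ratio of infection to healing rate exceeds all others by an additive constant eliminates them, with a probability that tends to one with its number of seeds. The constant does not depend on the size of the network, the number of viruses, or the size of the ratios. For two viruses the restrictions on the infection rates and the initial state are removed. This proves Neuhauser's conjecture for the multitype contact process outside a band whose width depends only on the dimension and the ratio of the healing rates. An example on a weighted line shows that a margin of constant order is needed.

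## I. Introduction

When several strains, products, or opinions compete for the same population, the main reason to estimate their spread parameters is to learn which one will prevail. Paré, Vrabac, Sandberg, and Johansson [1] fit a homogeneous competing virus model on an undirected graph to data. They show that the ratios $\tau_k=\beta_k/\delta_k$ of infection to healing rate can be recovered even when the sampling parameter is unknown. Their analysis does not say which virus wins when several are above threshold.

The model in [1] is a discretized mean-field approximation. For two homogeneous viruses in the continuous-time mean-field model, the larger ratio wins [2]–[4]. The underlying Markov process is the multitype contact process, about which much less is known.

On $\mathbb Z^d$, Neuhauser [5] proved that the larger infection rate wins, if it is supercritical, when the healing rates are equal. This was strengthened in [6]. She conjectured that the larger ratio wins in general; see also [7]. Monotonicity extends her theorem to a virus that both infects faster and heals more slowly, and exclusion results for long interaction ranges appear in [8]. The closest result that we know is due to Stover [9]. He proves that a virus survives when its ratio exceeds the other by a suitable *factor*, but does not obtain extinction of the competitor beyond the monotone case.

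We prove that an *additive* margin $\tau_1\ge\tau_k+C_0$ suffices, under Assumptions 1–3 below (Theorem 1). The relative advantage needed therefore tends to zero as the ratios grow, and the winner may have the lowest infection rate or the highest healing rate. Corollary 1 weakens the assumptions for two viruses. Theorem 2 shows that, on the class of weighted networks considered, the margin cannot tend to zero as the ratios grow.

The main tool is a potential on the edges whose drift has an exact sign, except at edges with two healthy endpoints. It plays the role that the degree-weighted count plays for voter models [10]. To control the exceptional edges we use the graphical construction [11], the contour argument of oriented percolation [12], and a backward exploration in the spirit of information percolation [13].

Section II presents the model and the potential. Section III shows that healthy agents are rare where the viruses meet. Section IV proves the main theorem, and Section V shows that the margin is needed.

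### A. Notation

We write $[m]=\{1,\dots,m\}$ and use $d$ for graph distance. Positive constants $c,C$ depend only on the numbers $\Delta$ and $D$ introduced below, and $K$ depends only on $\Delta$. They may change from line to line. An infinite graph has *subexponential growth* if $\sum_x e^{-\kappa d(o,x)}<\infty$ for some vertex $o$ and every $\kappa>0$.

## II. Competing Virus Model

Let $G=(V,E)$ have symmetric edge weights $a_{xy}$. Agent $x$ has state $\xi_t(x)\in\{0\}\cup[m]$, where $m\ge2$ and $0$ means healthy. The transitions are
$$
0\to k\ \text{ at rate }\ \beta_k\sum_{y\sim x}a_{xy}\mathbf 1[\xi_t(y)=k],\qquad k\to0\ \text{ at rate }\ \delta_k .
$$
Fix $\Delta\ge2$ and $D\ge1$.

**Assumption 1.** $G$ is connected, has degrees at most $\Delta$, and is finite or of subexponential growth. The weights lie in $[1/D,1]$.

**Assumption 2.** All rates are positive, and $\beta_k\le D\beta_l$ and $\delta_k\le D\delta_l$ for all $k,l\in[m]$.

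**Assumption 3.** Every agent is infected at time $0$.

**Definition 1.** On a finite graph, virus 1 *wins* if at some time it is present and no other virus is. On an infinite graph, it *wins* if each agent carries virus 1 at arbitrarily late times and, from some time on, never carries another virus.

We scale time so that $1/D\le\beta_k\le1$, and choose $\varepsilon$ with $\varepsilon/D\le\delta_k\le\varepsilon$ for all $k$. We always take $\varepsilon\le1$.

The process is built from independent Poisson processes, each point of which carries a uniform variable $u\in[0,1]$. Each agent has *healing marks* at rate $\varepsilon$, and a mark removes virus $k$ if $u\le\delta_k/\varepsilon$. Each ordered pair of neighbors has *arrows* $y\to x$ at rate $1$, and an arrow passes virus $k$ from $y$ to a healthy $x$ if $u\le\beta_ka_{xy}$. An arrow is *sure* if $u\le D^{-2}$, so that every virus can use it. Let $\mathcal F_t$ be the resulting filtration.

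The *label* of an agent is $1$ if the virus it carried most recently is virus 1, and $0$ otherwise. An edge is a *border* if its endpoints have different labels. It is *$k$-contested* if its endpoints carry viruses $1$ and $k\ne1$. Define the value of an edge by
$$
h_t(e)=\begin{cases}
\beta_k/(\beta_1+\beta_k),& e\text{ is $k$-contested},\\
1,&\text{virus 1 is the only virus on }e,\\
0,& e\text{ has an infected endpoint but no virus 1}.
\end{cases}
$$
While both endpoints are healthy, the edge keeps its previous value, which is the label of one of them. In particular, the value of an edge that is not a border is the common label of its endpoints.

On a finite graph let $\varphi_e=1$. On an infinite graph let $\varphi_e=\exp(-\varepsilon^3d(e,V_0))$ for a finite nonempty set $V_0$. In both cases $\sum_e\varphi_e<\infty$. Put
$$
I_t=\sum_e\varphi_ea_eh_t(e),\qquad P_t=\sum_{e\text{ a border}}\varphi_e .
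$$
Let $Q^j_t$ be the part of the second sum that comes from borders with at least $j$ healthy agents within distance $5$. Thus $Q^0_t=P_t$.

**Lemma 1.** *Under Assumptions 1–3, $I_t=I_0+\int_0^tA_u\,du+N_t$, where $N$ is a martingale with $d\langle N\rangle_t\le C(\varepsilon P_t+Q_t^1)\,dt$, and*
$$
A_t=\sum_{k\ne1}\gamma_k\sum_{e\ k\text{-contested}}\varphi_ea_e+W_t+O(\varepsilon^3P_t),\qquad
\gamma_k=\frac{\delta_k\beta_1-\delta_1\beta_k}{\beta_1+\beta_k}. \tag{1}
$$
*Here $W_t$ is the drift contributed by edges with two healthy endpoints, and $|W_t|\le CQ^2_t$.*

*Proof.* A healing changes only the values of contested edges. On a $k$-contested edge, the value rises by $\beta_1/(\beta_1+\beta_k)$ at rate $\delta_k$ and falls by $\beta_k/(\beta_1+\beta_k)$ at rate $\delta_1$. This gives the first term.

Next consider the edges from a healthy agent $x$ to its infected neighbors. Their drift is a sum over pairs of neighbors $y,z$ carrying viruses $1$ and $k\ne1$. Infection from $y$ occurs at rate $\beta_1a_{xy}$ and raises $h(xz)$ by $\beta_k/(\beta_1+\beta_k)$. Infection from $z$ occurs at rate $\beta_ka_{xz}$ and lowers $h(xy)$ by $\beta_1/(\beta_1+\beta_k)$. The pair contributes
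$$
\frac{\beta_1\beta_k}{\beta_1+\beta_k}\,a_{xy}a_{xz}(\varphi_{xz}-\varphi_{xy}).
$$
One of $xy,xz$ is a border, so these terms sum to $O(\varepsilon^3P_t)$. On a finite graph they vanish.

Finally, suppose that $x$ and its neighbor $z$ are healthy and $x$ is infected from $y$. The value of $xz$ changes only if the label of $y$ differs from that of $x$ or of $z$. Then $xy$ or $xz$ is a border, so $|W_t|\le CQ_t^2$.

Every jump of $I$ is thus a healing on a contested edge or an infection at an endpoint of a border $e$. Its square is at most $C\varphi_e^2\le C\varphi_e$, which gives the bound on $\langle N\rangle$. ∎

## III. Healthy Agents Near a Border

We need $Q^j$ to be of order $\varepsilon^jP$ on average. A bound on the density of healthy agents is not enough, because borders may be rare and they move through healthy agents. Assumptions 1–3 hold throughout this section.

Fix $L\ge1$. *Block* $b\ge0$ is the time interval $[bL,(b+1)L)$, and a *cell* is a pair $(x,b)$. The distance between $(x,b)$ and $(y,b')$ is $\max\{d(x,y),|b-b'|\}$. A set of cells is *connected* if it is connected by steps of length at most $2$.

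The cell $(x,b)$ is *good* if, during block $b$, neither $x$ nor any neighbor has a healing mark, and every neighbor sends a sure arrow to $x$. Otherwise it is *bad*. We have
$$
(x,b)\text{ good and }\xi_{(b+1)L}(x)=0\ \Longrightarrow\ x\text{ and its neighbors are healthy at time }bL. \tag{2}
$$

We choose a small $\eta>0$, depending only on $\Delta$, as required below. We then take $L$ large and finally $\varepsilon$ small, so that each cell is bad with probability at most $\Delta e^{-L/D^2}+(\Delta+1)\varepsilon L\le\eta$.

A given cell lies in at most $K^\ell$ connected sets of size at most $\ell$. Among any $u$ cells, at least $u/K$ are determined by disjoint parts of the Poisson processes. Hence
$$
\mathbb P(\text{a given cell lies in a connected set of at most $\ell$ cells, at least $u$ of them bad})\le K^\ell\eta^{u/K}. \tag{3}
$$

For each agent $x$ fix a walk $x=v_0,v_1,\dots$. If $G$ is infinite, take a self-avoiding one. If $G$ has $n\ge\Delta^2$ agents, put $r=\lfloor\log_\Delta n\rfloor$ and walk back and forth along a geodesic of length $r$ starting at $x$. Smaller graphs will not be needed.

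Suppose that $x$ is healthy at time $bL$. To the unit square $(i,j)$, with $i,j\ge0$, attach the cell $(v_j,b-i-j-1)$. Let $\mathcal A$ be the smallest set of squares that contains $(0,0)$, and contains $(i+1,j)$ and $(i,j+1)$ whenever it contains a square $(i,j)$ whose cell is good.

By (2), $v_j$ is healthy at time $(b-i-j)L$ for each $(i,j)\in\mathcal A$. Assumption 3 gives $i+j<b$, so $\mathcal A$ is well defined and finite. Its outer boundary is a closed lattice curve, which we call the *contour* of $x$ at time $bL$.

On a finite graph, let $\sigma$ be the first $b$ for which some contour at time $bL$ is longer than $2r$. On an infinite graph let $\sigma=\infty$. Then $\sigma L$ is a stopping time.

**Lemma 2.** *If $b<\sigma$ and $x$ is healthy at some time in block $b$, then $z=(x,b)$ lies in a finite connected set $\Gamma(z)$ of cells in blocks at most $b$, at least one fifth of which are bad. On a finite graph, for every integer $B\ge1$,*
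$$
\mathbb P(\sigma\le B)\le CB\min\{n^{-6},\,n^2\varepsilon^2\}. \tag{4}
$$

*Proof.* If $x$ has a healing mark in block $b$, take $\Gamma(z)=\{z\}$. Otherwise $x$ is healthy at time $bL$. Let $\lambda\ge4$ be the length of its contour.

Half of the contour's sides face in the direction of increasing $i$ or $j$, and each such side belongs to a square with a bad cell. So at least $\lambda/4$ of the at most $\lambda$ squares along the contour have bad cells. These squares include $(0,0)$, and their cells form a connected set. The cells are distinct, because $G$ is infinite or $\lambda\le2r$. Adding $z$ gives $\Gamma(z)$.

Now let $G$ be finite and $\lambda>2r$. By averaging, some arc of $r$ consecutive sides has at least $r/2$ sides facing in those two directions. Along this arc, each cell is attached to at most two squares. So there is a connected set of at most $r$ cells with at least $r/8$ bad ones. For small $\eta$, (3) bounds the probability of this at a given cell by $\Delta^{-14r}\le n^{-7}$. This proves the first bound in (4).

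If no two agents have yet been healthy simultaneously, then (2) shows that every contour has length $4\le2r$. The expected number of healings before time $BL$ is at most $n\varepsilon BL$. A lone healthy agent is reinfected at rate at least $D^{-2}$, so another healing comes first with probability at most $D^2n\varepsilon$. This proves the second bound. ∎

Write
$$
\chi(e,b)=\varphi_e\mathbf 1[e\text{ is a border at time }bL],\qquad S_B=\sum_{b<B}P_{bL}.
$$

**Proposition 1.** *Let $\varepsilon$ be sufficiently small and $j\in\{0,1,2,3\}$. There are random variables $Y^j(e,b)\ge0$, independent of $\mathcal F_{bL}$, with $\mathbb EY^j(e,b)\le C\varepsilon^j$, such that*
$$
\int_0^tQ^j_u\,du\le\sum_{b:\,bL<t}\sum_e\chi(e,b)Y^j(e,b)\qquad\text{for all }t\le\sigma L. \tag{5}
$$
*Moreover, for every $H>0$,*
$$
\mathbb E\sup_{B:\,S_B\le H}\Big(\sum_{b<B}\sum_e\chi(e,b)\big(Y^j(e,b)-\mathbb EY^j(e,b)\big)\Big)^2\le C\varepsilon^jH. \tag{6}
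$$

*Proof.* Suppose that a border $e$ is counted in $Q_t^j$, where $t$ lies in block $b<\sigma$. We find an earlier border from which this can be explained using only later marks and arrows.

*Step 1: two sequences of cells.* If $j\ge1$, choose $j$ healthy agents within distance $5$ of $e$. Let $y$ be the one that has been healthy longest, and let $b_*$ be the block in which it last healed. All $j$ agents have healing marks in blocks $b_*,\dots,b$. The first sequence is
$$
(y,b),(y,b-1),\dots,(y,b_*).
$$
If $j=0$, this sequence is empty and $b_*=b$.

For the second sequence, trace the border backward. Let $t_1\le t$ be the last time at which $e$ became a border, if there is one. At that time an endpoint $x_1$ changed its label by being infected from a neighbor. Just before $t_1$, the agent $x_1$ was healthy and the edge to that neighbor was a border. Repeat with this edge.

Almost surely there is no infinite backward chain of arrows in finite time, so the procedure stops. We obtain times $t_1>t_2>\cdots$ and agents with $d(x_i,x_{i+1})\le1$. Some border contains $x_i$ throughout $[t_{i+1},t_i)$, or throughout $[0,t_i)$ for the last $i$. The second sequence consists of the cells $(x_i,\lfloor t_i/L\rfloor)$.

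*Step 2: a connected set with many bad cells.* Lemma 2 applies to every cell $z$ of either sequence. Put $\rho(z)=2|\Gamma(z)|$, so that $\Gamma(z)$ lies in the ball of radius $\rho(z)$ about $z$.

Select disjoint balls greedily, in decreasing order of radius, as in Vitali's covering lemma. This assigns to every $z$ a selected center $\hat z$ at distance at most $2\rho(\hat z)$. Distinct centers have disjoint sets $\Gamma(\hat z)$.

Set $\theta=b_*$. To *sweep* a sequence $z_1,z_2,\dots$, start with $i=1$ and repeat the following while $z_i$ exists and its block is at least $\theta$.

1. Record $w=\hat z_i$, and let $i'$ be the last index with $\hat z_{i'}=w$.
2. Replace $\theta$ by the minimum of $\theta$, the block of $z_{i'}$, and the lowest block of $\Gamma(w)$.
3. Replace $i$ by $i'+1$.

Sweep the first sequence, and then sweep the second, starting from the value of $\theta$ already reached. Let $\Sigma_1$ and $\Sigma_2$ be the sums of $\rho(w)$ over the centers recorded in the two sweeps.

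The first sweep exhausts its sequence, and each round advances by at most $4\rho(w)+1$ blocks. Thus $b-b_*\le5\Sigma_1$. Each round of either sweep lowers $\theta$ by at most $4\rho(w)$. The final value therefore satisfies
$$
0\le b-\theta\le9(\Sigma_1+\Sigma_2).
$$

By the stopping rule, there is a border $e'$ at time $\theta L$ containing the agent of the last cell $z_{i'}$ of the second sweep. If that sweep has no rounds, we may take $e'=e$.

Form the union of all recorded sets $\Gamma(w)$. In each round join $z_i$ to $w$, join $w$ to $z_{i'}$, and join $z_{i'}$ to the first cell of the next round of that sweep. Join the start of each sweep to a cell $(x,b)$ with $x\in e$. Use shortest paths that stay between the blocks of their ends.

The paths within a round have total length at most $4\rho(w)$. Each path between rounds moves at most one step in $G$, and in each sweep their block differences sum to at most $b-\theta$. So the resulting connected set has size at most an absolute constant times $1+\Sigma_1+\Sigma_2$, and lies in blocks $\theta,\dots,b$. Within one sweep the recorded centers are distinct, so the set has at least $\max(\Sigma_1,\Sigma_2)/10$ bad cells.

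Let $\mathcal B_\ell(e',\theta)$ be the box of cells whose agent is within distance $\ell$ of $e'$ and whose block lies in $[\theta,\theta+\ell]$. Take $\ell$ to be a large absolute multiple of $1+\Sigma_1+\Sigma_2$. Then this box contains $(x,b)$, and for an absolute constant $c_1>0$ the following event $\mathcal E_\ell(e',\theta)$ occurs:

> The box contains a connected set of at most $\ell$ cells with at least $c_1\ell-1$ bad ones, and it contains healing marks at $j$ distinct agents.

*Step 3: summation.* Given $(e',\theta,\ell)$, there are at most $K^\ell$ possible pairs $(e,b)$, and each has $\varphi_e\le K^\ell\varphi_{e'}$. Each block has length $L$. Hence (5) holds with
$$
Y^j(e',\theta)=\sum_{\ell\ge1}LK^\ell\,\mathbf 1[\mathcal E_\ell(e',\theta)].
$$
This variable is independent of $\mathcal F_{\theta L}$.

To bound $\mathbb P(\mathcal E_\ell)$, first choose the $j$ cells that contain the healing marks. Each choice has probability at most $(\varepsilon L)^j$ and affects the status of at most $3(\Delta+1)$ cells. Applying the count behind (3) to the other cells gives
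$$
\mathbb P(\mathcal E_\ell(e',\theta))\le C\varepsilon^j\big(K\eta^{c_1/K}\big)^\ell. \tag{7}
$$
Since $K$ does not depend on $\eta$, a small $\eta$ gives $\mathbb EY^j\le C\varepsilon^j$.

*Step 4: fluctuations.* Fix $\ell$. Divide the pairs $(e,b)$ into at most $K^\ell$ classes, according to $b$ modulo $\ell+1$ and a coloring of the edges. Choose the coloring so that, within a class, the events $\mathcal E_\ell(e,b)$ depend on disjoint parts of the Poisson processes.

The coefficients $\chi(e,b)\mathbf 1[S_{b+1}\le H]$ are $\mathcal F_{bL}$-measurable, and their squares sum to at most $H$. Within a class, the sums of the centered indicators with these coefficients therefore form a martingale. Its variance is at most $H\sup_{e,b}\mathbb P(\mathcal E_\ell(e,b))$.

Apply Doob's inequality in each class and add the $L^2$ norms over the classes and over $\ell$. By (7), the total is at most $C\sqrt{\varepsilon^jH}$ for small $\eta$. This is (6). ∎

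## IV. Analysis of the Competition

Let $n_1$ be the number of agents that initially carry virus 1, and let
$$
s=1-\max_{k\ne1}\tau_k/\tau_1 .
$$

**Theorem 1.** *There is a constant $C_0=C_0(\Delta,D)$ with the following property. Suppose that Assumptions 1–3 hold and*
$$
\tau_1\ge\tau_k+C_0\qquad\text{for all }k\ne1 .
$$
*Then virus 1 wins with probability at least $1-C_0/(sn_1)$, and almost surely if $n_1=\infty$. On a graph with $n<\infty$ agents, the same bound holds for the probability that it wins by time $C_0n/(s\delta_1)$.*

*Proof.* We have $\varepsilon\le D/\tau_1\le Ds/C_0$. So both $\varepsilon$ and $\varepsilon/s$ are as small as we wish. The claim is trivial if $n<\Delta^2$.

Let $V_0$ be a finite nonempty set of agents that initially carry virus 1, and take all of them if $n_1<\infty$. Then $I_0\ge c|V_0|$.

*Step 1: growth of the potential.* Since $\gamma_k=\delta_k\beta_1(1-\tau_k/\tau_1)/(\beta_1+\beta_k)\ge c\varepsilon s$, and a border with no healthy endpoint is contested, Lemma 1 gives
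$$
A_t\ge c\varepsilon sP_t-C\varepsilon sQ_t^1-CQ_t^2 .
$$

Let $U(e,b)$ be the waiting time after $bL$ for an arrow into an endpoint of $e$, capped at $1$. Labels change only at arrows, so
$$
\int_0^{BL}P_t\,dt\ge\sum_{b<B}\sum_e\chi(e,b)U(e,b).
$$
We have $\mathbb EU(e,b)\ge c$. Step 4 of the preceding proof shows that $U$ satisfies (6) with $j=0$.

Combine these bounds with (5), and split $U$, $Y^1$, and $Y^2$ into their means and fluctuations. The means contribute at least $(c\varepsilon s-C\varepsilon^2)S_B$. For large $C_0$ there is therefore $c_2=c_2(\Delta,D)>0$ such that
$$
I_{BL}\ge I_0+c_2\varepsilon sS_B-R_B\qquad(B\le\sigma), \tag{8}
$$
where $R_B$ is $|N_{BL}|$ plus the absolute values of the fluctuation terms.

Stop $N$ at time $L\min\{\sigma,\ \min\{B:S_{B+1}>H\}\}$. By Lemma 1 and (5) with $j=0,1$, its expected quadratic variation is at most $C\varepsilon H$. Doob's inequality and (6) give
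$$
\mathbb E\sup\{R_B^2:B\le\sigma,\ S_B\le H\}\le C\varepsilon H. \tag{9}
$$

Put $H_i=2^iI_0/(c_2\varepsilon s)$ for $i\ge0$. Suppose that $R_B>(I_0+c_2\varepsilon sS_B)/2$ for some $B\le\sigma$, and take the least $i$ with $S_B\le H_i$. Then $R_B>2^{i-2}I_0$. For a given $i$, (9) bounds the probability of this by $C2^{-i}/(sI_0)$. Summing over $i$, with probability at least $1-C/(s|V_0|)$ we have
$$
I_{BL}\ge\tfrac12\big(I_0+c_2\varepsilon sS_B\big)\qquad\text{for all }B\le\sigma. \tag{10}
$$

*Step 2: finite graphs.* Here $I_t\le\Delta n$. So (10) gives $S_B\le B_0$ for all $B\le\sigma$, where $B_0=\lceil Cn/(\varepsilon s)\rceil$. By (4),
$$
\mathbb P(\sigma\le B_0+1)\le\frac{Cn}{\varepsilon s}\sqrt{n^{-6}\cdot n^2\varepsilon^2}=\frac{C}{sn}.
$$
Outside this event, $S_{B_0+1}\le B_0$. Since $P_t$ is an integer, there is no border at some time $bL\le B_0L$. All labels are then equal, and they equal $1$ because $I_{bL}>0$.

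At the first time when all labels are $1$, virus 1 is present and no other virus is. This time is at most $B_0L\le Cn/(s\delta_1)$.

*Step 3: infinite graphs.* Now $\sigma=\infty$ and $I$ is bounded, so (10) gives $\sum_bP_{bL}<\infty$. Each edge is thus a border at only finitely many times $bL$.

A border persists until the next such time with conditional probability at least $e^{-2\Delta L}$. By the conditional Borel–Cantelli lemma, each edge is eventually never a border. A label can change only at an endpoint of a border, so every label is eventually constant, and the limits agree. If the limit were $0$, dominated convergence would give $I_t\to0$, contradicting (10). Hence each agent eventually carries no virus other than virus 1.

It remains to exclude that an agent $y$ stays healthy from some block $b_*$ on. In that case the first sweep in Proposition 1, with $b\to\infty$, would give arbitrarily large connected sets containing $(y,b_*)$ with a fixed proportion of bad cells. By (3) this has probability zero.

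If $n_1=\infty$, let $|V_0|\to\infty$. ∎

For two viruses we can remove two of the restrictions.

**Corollary 1.** *Let $m=2$, let Assumption 1 hold, and let $1/D\le\delta_1/\delta_2\le D$. After $C_0(\Delta,D)$ is increased, the conclusions of Theorem 1 hold for all initial states and all infection rates with $\tau_1\ge\tau_2+C_0$.*

*Proof.* Order the states by $2<0<1$. Marks and arrows preserve this order, also when the lower process has the larger $\beta_2$; see [9]. The event that virus 1 wins is increasing. We may therefore give virus 2 to every initially healthy agent, and raise $\beta_2$, if necessary, until $\tau_2\ge\tau_1/2$.

Assumptions 2 and 3 now hold with $2D$ in place of $D$. The margin and $s$ have each decreased by at most a factor of two, so Theorem 1 applies. ∎

In particular, on $\mathbb Z^d$, virus 1 almost surely takes over from every initial state with infinitely many seeds whenever $\tau_1\ge\tau_2+C_0(2d,D)$. This is the conclusion conjectured in [5], for all parameters outside that band.

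**Remark 1.** The hypotheses and the probability bound are unchanged when all rates are multiplied by a common factor. They can therefore be evaluated from the scaled parameters that [1, Corollary 2] recovers when the sampling parameter is unknown.

## V. Necessity of the Margin

We now show that the term $W_t$ in (1) can outweigh an advantage of constant order. An advantage for the slower species at equal ratios has been reported in simulations [14].

**Theorem 2.** *Let $G=\mathbb Z$, with weights $w_x=a_{x,x+1}$ equal to $1/2$ if $x\equiv1\pmod 3$ and to $1$ otherwise. Let $m=2$ and*
$$
\beta_2=2\beta_1,\qquad\tau_2=\tau_1+\tfrac1{100}.
$$
*For all sufficiently large $\tau_1$, virus 1 wins almost surely from every initial state with $n_1=\infty$, although it has the smaller ratio.*

*Proof.* Take $\beta_1=1/2$, $\beta_2=1$, $\delta_1=\varepsilon/2$, and $\delta_2=\varepsilon/(1+\varepsilon/100)$. Then $\Delta=D=2$, $\delta_k=\varepsilon\beta_k+O(\varepsilon^2)$, and $\gamma_2\ge-\varepsilon^2/300$.

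First start with virus 1 on $[-q,q]$ and virus 2 elsewhere, and let $V_0=\{0\}$. This setting is symmetric about $0$. Let $T_0$ be the first time at which a border comes within distance $10$ of $0$. Until then there is exactly one border on each side. For an integer $B$, put
$$
T=\min(T_0,BL),\qquad Z=\mathbb E\int_0^TP_t\,dt,\qquad\Theta=P_0+\mathbb EP_T .
$$
On $\{bL<T\}$, both borders stay fixed during $[bL,bL+1]$ with conditional probability at least $c$. Thus $\mathbb E\sum_{bL<T}P_{bL}\le CZ$, and Proposition 1 gives
$$
\mathbb E\int_0^TQ_t^j\,dt\le C\varepsilon^jZ,\qquad j\le3. \tag{11}
$$
Write $O_j$ for a quantity bounded by $C(\varepsilon^jZ+\Theta)$.

*Step 1: balance equations.* For $i\in\mathbb Z/3\mathbb Z$, each symbol below denotes the expected time before $T$ for which the stated pattern is present, summed over $x>0$ with $x\equiv i$, with weights $e^{-\varepsilon^3x}$.

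| Symbol | States | Agents |
|---|---|---|
| $\pi_i$ | $12$ | $x,\ x+1$ |
| $g_i$ | $102$ | $x-1,\ x,\ x+1$ |
| $l_i$ | $1012$ | $x-1,\dots,x+2$ |
| $r_i$ | $1202$ | $x-1,\dots,x+2$ |
| $f_i^v$, $v\in\{0,1\}$ | $1002$, with $h(\{x,x+1\})=v$ | $x-1,\dots,x+2$ |

For each pattern, the weighted expected numbers of entries and exits differ by $O(\Theta)$. By (11), infections from states with at least $j$ healthy agents near a border contribute $O_j$, and healings from such states contribute $O_{j+1}$. Shifting $x$ by one changes the weight by a factor $1+O(\varepsilon^3)$. Listing the remaining entries and exits gives
$$
\begin{aligned}
\varepsilon(\beta_1+\beta_2)\pi_i&=\beta_1w_{i-1}g_i+\beta_2w_{i+1}g_{i+1}+O_2,\\
(\beta_1w_{i-1}+\beta_2w_i)g_i&=\varepsilon(\beta_1\pi_i+\beta_2\pi_{i-1})+O_2,\\
(w_{i-1}+w_i)l_i&=\varepsilon\pi_{i+1}+O_2,\\
(w_i+w_{i+1})r_i&=\varepsilon\pi_{i-1}+O_2,\\
(\beta_1w_{i-1}+\beta_2w_{i+1})f_i^1&=\varepsilon\beta_1(g_{i+1}+l_i)+O_3,\\
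(\beta_1w_{i-1}+\beta_2w_{i+1})f_i^0&=\varepsilon\beta_2(g_i+r_i)+O_3 .
\end{aligned}
$$

The first two equations show that
$$
\frac{\varepsilon(w_{i-1}\pi_{i-1}-w_i\pi_i)}{\beta_1w_{i-1}+\beta_2w_i}
$$
is independent of $i$ up to $O_2$. The numerators sum to zero, so each is $O_2$. Also $\sum_i\pi_i=Z/2+O(\varepsilon Z)$ and $\sum_i1/w_i=4$. With $\Pi=Z/8$, it follows that $\varepsilon w_i\pi_i=\varepsilon\Pi+O_2$. Up to $O_2$, we obtain
$$
g_i=\frac{\varepsilon\Pi}{w_{i-1}w_i},\qquad
l_i=\frac{\varepsilon\Pi}{w_{i+1}(w_{i-1}+w_i)},\qquad
r_i=\frac{\varepsilon\Pi}{w_{i-1}(w_i+w_{i+1})}.
$$

*Step 2: the drift.* Before $T$, the value of the middle edge of $1001$ is $1$, and that of $2002$ is $0$. Neither changes on reinfection. Patterns with three healthy agents contribute $O_3$. Up to $O_3$, the right border therefore contributes to $\mathbb E\int_0^TW_t\,dt$ the amount
$$
\sum_iw_i\big(\beta_1w_{i-1}f_i^0-\beta_2w_{i+1}f_i^1\big).
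$$
By Step 1, again up to $O_3$, this equals
$$
\varepsilon^2\beta_1\beta_2\Pi\sum_i\frac{w_i(w_{i-1}-w_{i+1})}{(w_{i-1}+w_i)(w_i+w_{i+1})(\beta_1w_{i-1}+\beta_2w_{i+1})}.
$$
The three summands are $1/6$, $0$, and $-2/15$, so the expression is $\varepsilon^2Z/480$. The left border contributes the same amount. By (1),
$$
\mathbb EI_T-I_0\ge\Big(\frac1{240}-\frac1{300}-C\varepsilon\Big)\varepsilon^2Z-C\Theta. \tag{12}
$$

*Step 3: takeover.* Let $J_t=\sum_e\varphi_ea_e-I_t\ge0$. All edges beyond the two borders have value $0$, so $P_t\le C\varepsilon^3J_t$ for $t\le T$. For small $\varepsilon$, (12) therefore gives
$$
\mathbb EJ_T+c\varepsilon^2Z\le2J_0 ,
$$
uniformly in $B$. If $T_0<\infty$, then $J_{T_0}\ge c$. Hence $\mathbb P(T_0<\infty)\le CJ_0$, which tends to $0$ as $q\to\infty$.

On $\{T_0=\infty\}$ the origin keeps label $1$, and $\sum_bP_{bL}<\infty$ almost surely. Step 3 of the proof of Theorem 1 shows that virus 1 wins.

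Finally, take any initial state with $n_1=\infty$ and fix $q$. Near each seed, a local pattern of marks and arrows, with probability bounded below, makes virus 1 fill an interval $3x+[-q,q]$ at time $1$. These events are independent for widely separated seeds, so almost surely one occurs. By periodicity and the monotonicity used in Corollary 1, virus 1 wins with probability at least $1-CJ_0$. Let $q\to\infty$. ∎

## VI. Conclusion

Under Assumptions 1–3, the ratio of infection to healing rate decides the exact stochastic competition once one virus leads by a constant and has enough seeds. On this class of weighted networks, a margin of constant order is also necessary, however large the ratios are.

The results do not determine the outcome inside the band on the unweighted lattice, and the constant depends on the ratio of the healing rates. They also do not cover infinite graphs of exponential growth, or initial states with healthy agents when $m\ge3$.
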